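# Element-wise Fixed-Time Optimization Solves Gaussian Least Squares in Iterated-Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-time gradient flows reach a minimizer exactly, within a time bounded independently of the initial point. An element-wise version was recently proposed to remove the coupling between coordinates, but its guarantee grows polynomially with the dimension $d$. We determine its actual settling time on Gaussian least squares with $n$ samples, where $d/n\to\gamma\in(0,1)$. Let $\tau$ be $n/(n-d)$ times the maximal settling time of the scalar flow. From a Gaussian initial error of small fixed variance, the flow settles at time $\tau\log^*d+O(1)$, where $\log^*$ is the iterated logarithm. The upper bound holds for every fixed variance. The supremum over initial points is $(1+o(1))\,\tau\log_2\log d$. Both laws come from a cascade in which each generation of unsettled coordinates excites a much smaller one.

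## 1 Introduction

Continuous-time optimizers can do something that ordinary gradient flow on a quadratic cannot: they can stop. The flows of Garg & Panagou (2021) and Budhraja et al. (2022) rescale the gradient by two powers of its norm. Under the Polyak–Łojasiewicz (PL) inequality, they settle within a time that depends on neither the initial point nor the dimension.

The paper *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks*, cited below as EFT, applies the two powers to each coordinate instead:

$$\dot w=-F(\nabla\mathcal L(w)),\qquad F(x)=\operatorname{sign}(x)\,(c_1|x|^p+c_2|x|^q). \tag{1}$$

Here $c_1,c_2>0$ and $0<p<1<q$. In the notation of EFT, $p=p_2$ and $q=2-p_1$.

The purpose of (1) is to eliminate dimensional coupling, and on well-conditioned diagonal quadratics it does. In general, coordinates still interact through the Hessian, and Theorem 1 of EFT gives a bound of order $d^q$. This leaves a basic question: *on a typical dense, well-conditioned problem, how much time does the remaining coupling cost?*

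We answer it for Gaussian least squares.

1. **A $\log^*d$ law for random starts.** We determine the settling time from a small Gaussian initial error up to an additive constant. In particular, it is unbounded in $d$.
2. **A $\log\log d$ law for the fixed-time bound.** We determine the least uniform bound over initial points, with its leading constant.
3. **An element-wise decoupling estimate.** Once the loss per coordinate is small, each coordinate approximately follows a driven scalar equation. All four bounds rest on this estimate.

## 2 Related Work

**Finite-Time and Fixed-Time Optimization:** The standard Lyapunov criteria are due to Bhat & Bernstein (2000) and Polyakov (2012). Yuan et al. (2016) proved finite-time convergence of the element-wise flow with one power, and EFT is the closest work on (1). Aldana-López et al. (2019) computed the exact maximal settling time of the scalar equation, which enters our constant $\tau$. Chen & Sun (2026) tighten bounds obtained from scalar Lyapunov inequalities. These works do not give the dimension dependence of the true settling time on random problems.

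**Optimization with Random Data:** Paquette et al. (2020) study average-case halting times on random least squares at a fixed tolerance. Dynamical mean-field theory describes first-order methods over bounded horizons (Celentano et al., 2021). Exact settling depends on vanishing fractions of coordinates over a diverging horizon, so it needs other estimates.

**Borrowed Techniques:** We use monotone-operator estimates (Brézis, 1973), restricted isometries (Candès & Tao, 2005), and the leave-one-out method (El Karoui et al., 2013). The overwriting argument in Appendix B adapts the idea of determining modes (Foias & Prodi, 1967) to a changing set of coordinates.

## 3 Problem Formulation and Theoretical Framework

**Assumption 1.** *The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1/n)$ entries, $d/n\to\gamma\in(0,1)$, and $\mathcal L$ is a least-squares loss with design $X$.*

We measure $w$ from the minimizer. Then $\mathcal L(w)-\mathcal L^*=\frac12\|Xw\|^2$, and the gradient is $g=Hw$ with $H=X^\top X$. "With high probability" means with probability tending to one as $d\to\infty$.

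**Definition 1** (Settling time). *For the solution of (1) starting at $w_0$, let $T(w_0)=\inf\{t:w(t)=0\}$.*

**Definition 2** (Iterated logarithm). *$\log^*d$ is the number of applications of $\log$ needed to bring $d$ to at most $1$.*

Put $a=n/(n-d)$ and $\rho=(1-p)/(q-p)$, and define

$$\tau=a\int_0^\infty\frac{dx}{F(x)}=\frac{n}{n-d}\cdot\frac{\pi}{(q-p)\sin(\pi\rho)\,c_1^{1-\rho}c_2^{\rho}}.$$

## 4 Main Convergence Results

### 4.1 Random Initialization

**Theorem 1** (Iterated-logarithmic settling). *Under Assumption 1, fix $\sigma>0$ and let $w_0\sim N(0,\sigma^2\mathrm{Id})$ be independent of $X$. There are constants $C=C(F,\gamma,\sigma)$ and $\sigma_0=\sigma_0(F,\gamma)>0$ such that, with high probability:*

*(i) $T(w_0)\le\tau\log^*d+C$;*

*(ii) if $\sigma\le\sigma_0$, then $T(w_0)\ge\tau\log^*d-C$.*

*Proof.* See Appendix D. ∎

### 4.2 The Least Fixed-Time Bound

**Theorem 2** (Doubly logarithmic settling). *Under Assumption 1,*

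$$\frac{\sup_{w_0\in\mathbb R^d}T(w_0)}{\tau\,\log_2\log d}\longrightarrow1\quad\text{in probability.}$$

*Proof.* See Appendices B and C. ∎

**Remark 1** (Informal mechanism). A strongly excited coordinate needs time about $\tau$ to settle. While a fraction $\delta$ of the coordinates is moving, the others receive a nearly Gaussian input of variance about $\delta$. This excites a fraction of roughly $e^{-C/\delta}$, which gives $\log^*d$ generations. Signs adapted to $X$ make the inputs add coherently and excite a fraction of roughly $\delta^2$, which gives $\log_2\log d$ generations.

## 5 Discussion

The smallest eigenvalue of $H$ stays bounded away from zero, so the globally normalized flow has a dimension-free settling time on these problems. The element-wise flow does not, even from a small random error. The growth is extremely slow, however: $\log^*d\le4$ for all $d\le10^{10^6}$.

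We have not proved Theorem 1(ii) for large $\sigma$. Smallness is used to initiate the cascade. Our results concern the continuous flow without momentum and do not bound the iteration count of a discretization.

## 6 Conclusion

On Gaussian least squares, the coupling left in the element-wise flow costs one period $\tau$ per generation of excited coordinates. A small random start produces $\log^*d+O(1)$ generations, and the worst starts produce $(1+o(1))\log_2\log d$.

## A Essential Mathematical Tools

### A.1 Notation

Throughout, $d$ is large. Positive constants $c,C$ may depend on $F$, $\gamma$ and parameters declared fixed. Put

$$A=H^{-1},\qquad r=1+1/q\in(1,2),\qquad \alpha=\frac{1-p}{4(1+q)}.$$

Let $\chi(x)=x^2/2$ for $|x|\le1$ and $\chi(x)=|x|-1/2$ otherwise. This function is convex.

Lower bounds on $F'$ give

$$(x-y)(F(x)-F(y))\ge\begin{cases}c(x-y)^2&\text{always},\\ c\theta^{p-1}(x-y)^2&\text{if }|x|,|y|\le\theta.\end{cases}\tag{2}$$

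The growth of $F$ and Young's inequality give

$$|F(x)|^r\le C(1+xF(x)),\qquad |xv|\le\tfrac12xF(x)+C|v|^r.\tag{3}$$

### A.2 Gaussian Matrices

We use two standard facts (Davidson & Szarek, 2001).

**(G1)** For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

**(G2)** A 1-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean, except with probability $2e^{-t^2/2}$.

**Lemma 1** (Block decomposition; Muirhead, 1982). *For an index set $S$ with complement $I$, let $M=H_{SS}^{-1/2}$, $G=-MH_{SI}$ and $\Gamma=MG$. Then $M$, $G$ and $A_{II}$ are independent, and $G$ has independent $N(0,1/n)$ entries. The matrix $A_{II}^{-1}$ is distributed as the Gram matrix of an $(n-|S|)\times|I|$ matrix with such entries.*

*Proof.* Condition on the columns $X_S$. The matrix $G$ records the components of $X_I$ in an orthonormal basis of their span. The Schur complement $A_{II}^{-1}$ is the Gram matrix of the orthogonal components. ∎

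Call $A$ *regular* if its spectrum lies in $[1/K,K]$ and

$$\|A_{UU}-a\,\mathrm{Id}\|\le K(|U|/d)^{1/3}\quad\text{for every }U.\tag{4}$$

For a large constant $K$, this holds with probability $1-O(d^{-10})$. Indeed, $A_{UU}^{-1}$ is a Gram matrix with $n-d+|U|$ rows. Apply (G1) with $t=C\sqrt{|U|\log(ed/|U|)}$ and take a union bound. Principal submatrices inherit regularity, with the same $a$ and $d$.

### A.3 Energy Estimates

A *trajectory for $A$* is a solution of $w=Ag$, $\dot w=-F(g)$. Write

$$V=\langle w,g\rangle=\|g\|_A^2,\qquad W_\theta=\sum_iw_i^2\,1_{|w_i|>\theta}.$$

**Lemma 2.** *Let $A$ be regular or a principal submatrix of a regular matrix. Trajectories exist globally and are unique, and the following hold.*

*(i) For two trajectories, $e^{ct}\|g-g'\|_A$ is nonincreasing. For $t>s$,*
$$\|\dot w(t)\|\le Ce^{-c(t-s)}\|\dot w(s)\|,\qquad\|\dot w(t)\|\le C\sqrt{V(s)}/(t-s).$$

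*(ii) $-\dot V\ge cV^{(1+p)/2}+cd\,(V/d)^{(1+q)/2}$.*

*(iii) $-\dot V\ge c\theta^{p-1}(V-CW_\theta)$ for every $\theta>0$.*

*Proof.* We have $\dot V=-2\langle g,F(g)\rangle$. This gives global existence by Peano's theorem, and (ii) by comparison of norms.

Inequality (2) gives the contraction and uniqueness. Applied to time shifts, it shows that $e^{ct}\|\dot g\|_A$ is nonincreasing. The function $\Psi=\sum_i\int_0^{g_i}F$ satisfies $\Psi\le-\dot V/2$ and $\dot\Psi=-\|\dot g\|_A^2$. Integrating these over the two halves of $[s,t]$ completes (i).

If $|w_i|\le\theta$, distinguishing whether $|g_i|\le|w_i|/(4K)$ gives
$$|w_ig_i|\le w_i^2/(4K)+C\theta^{1-p}|g_i|^{1+p}.$$
Hence $V\le V/4-C\theta^{1-p}\dot V+\sqrt{KVW_\theta}$, which implies (iii). ∎

### A.4 The Scalar Equation

A *response to the input $h$* is a solution of $\dot y=-F((y-h)/a)$. Let $\phi$ be the response to zero with $\phi(0+)=\infty$. Separating variables shows that $\phi(t)=0$ exactly when $t\ge\tau$, and that
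$$\phi(t)\le Ct^{-1/(q-1)},\qquad\phi(\tau-t)\ge ct^{1/(1-p)}\qquad(0<t<\tau).$$

Responses are monotone in the input and initial value. They also commute with sign changes and with adding a constant to both. Comparison gives the following facts on an interval $[s,t]$.

**(S1)** If $h\ge m$, then $y(t)\ge m-\phi(t-s)$. Hence $|y(t)|\le\sup|h|$ if $t-s\ge\tau$.

**(S2)** If $h\ge-\eta$ with $\eta\ge0$, and $y(s)\ge\phi(\varepsilon)$, then $y(t)\ge\phi(\varepsilon+t-s)-\eta$.

**(S3)** Two responses satisfy $\sup|y-\tilde y|\le|y(s)-\tilde y(s)|+\sup|h-\tilde h|$.

### A.5 Element-wise Decoupling

In the notation of Lemma 1, let $u$ be a trajectory for $A_{II}$. We call $\hat w=(u,\Gamma u)$ *relaxed on $S$*. It minimizes the loss over the coordinates in $S$ at each instant, and its gradient is $\hat g=(A_{II}^{-1}u,0)$. The zero path is relaxed on every $S$.

**Lemma 3** (Decoupling). *Let $A$ be as in Lemma 2. Let $w$ be a trajectory and $\hat w$ be relaxed on $S$, on an interval $J$ starting at $t_0$. Set $\Delta=g-\hat g$, $\mathcal E=\langle\Delta,F(g)-F(\hat g)\rangle$, and*
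$$Q=\|w(t_0)-\hat w(t_0)\|^2+\sum_{i\in S}\int_J|\dot{\hat w}_i|^r,\qquad Q^+=Q+|S||J|.$$

*(i) We have $\sup_J\|w-\hat w\|^2+\int_J\mathcal E\le CQ$ and $\sum_{i\in S}\int_J|\dot w_i|^r\le CQ^+$.*

*(ii) Suppose $|S|,\|w\|^2,\|\hat w\|^2\le\delta d$ on $J$, where $\delta\le1$. Let $y_i$ be the response to $\hat w_i$ with $y_i(t_0)=w_i(t_0)$. Then*
$$\sum_{i\in S}\sup_J\chi(w_i-y_i)\le C\delta^\alpha Q^+.$$

*Proof.* Since $\hat g_S=0$, (3) gives
$$\tfrac12\tfrac{d}{dt}\|\Delta\|_A^2=-\mathcal E-\sum_{i\in S}g_i\dot{\hat w}_i\le-\tfrac12\mathcal E+C\sum_{i\in S}|\dot{\hat w}_i|^r.$$
Integrating and using (3) again proves (i). The same computation for $x_i=(y_i-\hat w_i)/a$, which solves $a\dot x_i=-F(x_i)-\dot{\hat w}_i$, gives $\sum_S\int_J|\dot y_i|^r\le CQ^+$.

Put $e=((A-a\,\mathrm{Id})\Delta)_S$. For $i\in S$ we have $w_i=ag_i+\hat w_i+e_i$, so $w_i$ is a response to $\hat w_i+e_i$.

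At a fixed time, let $U$ consist of $S$ and all $i$ with $\max(|g_i|,|\hat g_i|)>\delta^{1/4}$. Then $|U|\le C\delta^{1/2}d$. By (4) and (2),
$$\|e\|^2\le C\delta^{1/3}\|\Delta_U\|^2+C\|\Delta_{U^c}\|^2\le C\delta^{(1-p)/4}\mathcal E.$$

When $|w_i-y_i|>|e_i|$, monotonicity of $F$ makes $\chi(w_i-y_i)$ nonincreasing. Therefore
$$\tfrac{d}{dt}\chi(w_i-y_i)\le\min(|e_i|,1)\,|\dot w_i-\dot y_i|\le|e_i|^{2/(1+q)}|\dot w_i-\dot y_i|.$$
Integrate, sum over $S$, and apply Hölder's inequality with exponents $1+q$ and $r$. ∎

## B Upper Bound in Theorem 2

**Proposition 1** (Squaring the loss). *Fix $\beta\in(0,\alpha/20)$ and $\varepsilon\in(0,1)$. There is $\delta_0>0$ such that, with high probability, every trajectory and every $\delta\in[d^{-1/2},\delta_0]$ satisfy*
$$V(0)\le\delta d\ \Longrightarrow\ V(\tau+3\varepsilon)\le\delta^{2-12\beta}d.$$

*Proof.* By rounding, it suffices to obtain the exponent $2-11\beta$ when $\delta$ is a power of two. Set
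$$\theta=\delta^\beta,\qquad k=\lceil\delta^{1-3\beta}d\rceil,\qquad\ell=\lceil\delta^{2-8\beta}d\rceil.$$
Fix an integer $N\ge2/(\beta\min(1-p,q-1))$.

**A small family of paths.** Let $|S|=\ell$ and $I=S^c$. Start from $\hat g=0$ and perform at most $N+1$ rounds. A round overwrites at most $k$ coordinates of $\hat g_I$ and then runs the flow for $A_{II}$ for time at most $\tau+3$. Admit only histories along which $\|F(\hat g)\|\le B\sqrt{\delta d}$, for a constant $B$ fixed below. Let $\mathcal K_S$ be the set of reachable gradients $\hat g_I$. It depends only on $A_{II}$.

Condition on a regular $A_{II}$. For fixed supports, Lemma 2(i) makes the endpoint $C$-Lipschitz in the jumps and $C\sqrt d$-Lipschitz in the durations. The jumps have norm at most $C\sqrt d$. Thus $\mathcal K_S$ contains a $\delta^{1/p}\sqrt d$-net of size at most $\exp(Ck\log(1/\delta))$.

Let $z\in\mathcal K_S$ have net point $z'$. At most $C\delta d\le k$ coordinates satisfy $\max(|z_i|,|z_i'|)>1$. On the others, $F$ is $p$-Hölder. Hence $F(z)-F(z')$ is the sum of a $k$-sparse vector of norm at most $C\sqrt{\delta d}$ and a vector of norm at most $C\delta\sqrt d$.

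The matrix $G$ is independent of the net. Apply (G1), with $t=C'\sqrt{k\log(1/\delta)}$, to $GF(z')$, to $GA_{II}z'$, and to every $k$-column submatrix of $G$. For large $C'$, a union bound covers these choices and all $S$ and $\delta$. Regularity of $A$ gives $\|M\|,\|\Gamma\|\le C$. With high probability, therefore,
$$\|\Gamma A_{II}z\|+\|\Gamma F(z)\|\le C\sqrt{k\delta\log(1/\delta)}+C\delta\sqrt d\le\theta^2\sqrt\ell$$
for all $z\in\mathcal K_S$. In other words, every admitted history satisfies
$$\|\hat w_S\|+\|\dot{\hat w}_S\|\le\theta^2\sqrt\ell.\tag{5}$$

**Tracking an arbitrary trajectory.** Let $V(0)\le\delta d$ and fix any $S$ of size $\ell$. By Lemma 2(i), $\|F(g)\|\le C\sqrt{\delta d}$ from time $\varepsilon$ on. Start $\hat g=0$ at that time.

Suppose a flow segment starts with $\|\Delta\|^2\le P$, where $P\ge\ell$. By (5) and Lemma 3(i), within time $\varepsilon/N$ there is an instant at which $\mathcal E\le CP$. At that instant, overwrite $\hat g_i$ by $g_i$ for every $i\notin S$ with $\max(|g_i|,|\hat g_i|)>\theta$.

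Each round multiplies the bound on $\|F(\hat g)\|$ by at most a constant, and this determines $B$. At most $C\delta\theta^{-2}d\le k$ coordinates are overwritten, so the history is admitted.

Apply (2) outside $S$, and split $S$ according to whether $|g_i|\le1/\theta$. After the overwrite,
$$\|\Delta\|^2\le C(\theta^{1-p}+\theta^{q-1})P+\theta^{-2}\ell.$$
Initially $P=C\delta d$. After $N$ overwrites, at a time $t_1\le2\varepsilon$, we have $\|\Delta\|^2\le C\theta^{-2}\ell$.

**Waiting one period.** Apply Lemma 3 on $[t_1,\tau+3\varepsilon]$, where $Q^+\le C\theta^{-2}\ell$. For $t\in[\tau+2\varepsilon,\tau+3\varepsilon]$, it gives, together with (S1) and (5),
$$\sum_Sy_i(t)^2\le C\theta^4\ell,\qquad\sum_S\chi(w_i(t)-y_i(t))\le C\delta^\alpha\theta^{-2}\ell\le C\theta^4\ell.$$
Thus some $i\in S$ has $|w_i(t)|\le\theta$. Lemma 3(i) also gives $\|w_S(t)\|^2\le C\theta^{-2}\ell$.

Take $S$ to index the $\ell$ largest values of $|w_i(t)|$. It follows that $W_\theta(t)\le C\delta^{2-10\beta}d$. Integrating Lemma 2(iii) yields
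$$V(\tau+3\varepsilon)\le\delta d\,e^{-c\varepsilon\theta^{p-1}}+C\delta^{2-10\beta}d\le\delta^{2-11\beta}d.\qquad∎$$

**Corollary 1.** *With high probability, every trajectory with $V(0)\le d^{9/10}$ settles within time $C$.*

*Proof.* A bounded number of applications of Proposition 1 gives $V\le d^{6\beta}$. Restart the clock there. Apply Lemma 3(ii) with $\hat w=0$, $S=\{i\}$ and $\delta=d^{-1/2}$. On $[\tau,\tau+1]$ it gives $\chi(w_i)\le Cd^{-\alpha/5}$ for every $i$.

Lemma 2(iii) with $\theta=d^{-\alpha/20}$ then gives $V(\tau+1)\le1$, and Lemma 2(ii) finishes the proof. ∎

By Lemma 2(ii), every trajectory reaches $V\le\delta_0d$ in bounded time. Proposition 1 and Corollary 1 now give
$$\sup_{w_0}T(w_0)\le(\tau+3\varepsilon)\log_{2-12\beta}\log d+C.$$
Since $\beta$ and $\varepsilon$ are arbitrarily small, the upper bound follows.

## C Lower Bound in Theorem 2

Fix a small $\varepsilon>0$. Choose a constant $R\ge1$ with
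$$R\phi(\tau-\varepsilon)\ge\phi(\varepsilon)+\phi(\tau-2\varepsilon).$$

**Blocks.** Put $L=\log\log d$ and
$$k_1=\lceil de^{-L^2}\rceil,\qquad\delta=k_1/d,\qquad k_{j+1}=\lfloor2k_j^2/(\pi nR^2)\rfloor.$$
Let $m$ be the last index with $k_m\ge\sqrt d$. Since $\log(d/k_j)=2^{j-1}(L^2+O(1))$ for $j\le m$,
$$m=\log_2\log d-O(\log L).$$
Fix disjoint sets $S_1,\dots,S_m$ of these sizes. For $j<m$, put $R_j=k_j\sqrt{2/(\pi nk_{j+1})}\in[R,2R]$.

**A scalar cascade.** Let $Y_1(t)=\phi(\varepsilon+t)$. Let $Y_{j+1}$ be the response to $R_jY_j$ starting at $R_jY_j(0)$. Then $0\le Y_j\le C^j$.

Put $t_j=(j-1)(\tau-2\varepsilon)$. If $Y_j(t_j)\ge\phi(\varepsilon)$, then (S2) gives $Y_j\ge\phi(\tau-\varepsilon)$ on $[t_j,t_{j+1}]$. By (S1) and the choice of $R$, $Y_{j+1}(t_{j+1})\ge\phi(\varepsilon)$. Hence
$$Y_m(t_m)\ge\phi(\varepsilon).\tag{6}$$

**Choosing the initial point.** Let $A_j$ be $A$ with the indices in $S_{j+1},\dots,S_m$ removed, so $A_m=A$. Apply Lemma 1 successively, and let $M_j,G_j,\Gamma_j$ correspond to the passage from $A_{j+1}$ to $A_j$. By (G1), $\|M_j-\mathrm{Id}\|\le C\sqrt\delta$ for all $j$ with high probability.

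Define sign vectors backwards. Let $v_m$ be all ones on $S_m$, and set
$$v_j=\operatorname{sign}\big((G_j^\top v_{j+1})_{S_j}\big).$$
Let $w^j$ be the trajectory for $A_j$ whose initial gradient is $\phi(\varepsilon)v_1/a$ on $S_1$ and zero elsewhere. Then $w^m$ solves the original problem. The path $(w^j,\Gamma_jw^j)$ is relaxed on $S_{j+1}$ and starts at $w^{j+1}(0)$.

When $A_j$ is regular, Lemma 2(i) gives $\|w^j\|^2+\|\dot w^j\|^2\le C\delta d$. Put $b_j=\langle v_j,w^j_{S_j}\rangle/k_j$. All suprema and integrals below are over $[0,t_m]$, whose length is $O(L)$.

**The input to the next block.** Condition on $(A_j,v_j,v_{j+1})$. This determines $w^j$, because $G_1,\dots,G_{j-1}$ are functions of $A_j$.

The matrix $G_j$ is independent of $(A_j,v_{j+1})$. The conditioning therefore only fixes, for each column indexed by $S_j$, the sign of its component along $v_{j+1}$. The columns remain independent, with covariance at most $\mathrm{Id}/n$. Writing $\tilde G_j$ for $G_j$ minus its conditional mean, we obtain
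$$z^j:=\Gamma_jw^j=M_j\big(R_jb_jv_{j+1}+\tilde G_jw^j\big).$$
Conditionally, $\mathbb E\|\tilde G_jx\|^2\le k_{j+1}\|x\|^2/n$ for each fixed $x$. By Markov's inequality, with high probability, for all $j$,
$$\|\tilde G_jw^j(0)\|^2+\int\|\tilde G_j\dot w^j\|^2\le\delta^{1/2}k_{j+1}.$$
Put $N_j=\int|\dot b_j|^r$. Since $r<2$, it follows that
$$\frac1{k_{j+1}}\sum_i\int|\dot z_i^j|^r\le C(N_j+L),\tag{7}$$
$$\frac1{k_{j+1}}\sum_i\sup|v_{j+1,i}z_i^j-R_jb_j|\le C\delta^{1/2}\sup|b_j|+CL\delta^{1/4}.\tag{8}$$

**Propagating the error.** Let $\eta_j=\sup|b_j-Y_j|$. By (4),
$$\|w^1_{S_1}(0)-\phi(\varepsilon)v_1\|\le C\delta^{1/3}\sqrt{k_1}.$$
Lemma 3 with $\hat w=0$ and $S=S_1$, together with (S3) and Jensen's inequality, gives $N_1\le CL$ and $\eta_1\le CL\delta^{\alpha/2}$.

For later blocks, (7) and Lemma 3(i) give $N_{j+1}\le C(N_j+L)$, so $N_j\le C^jL$. Lemma 3(ii), (8) and (S3) then give
$$\eta_{j+1}\le C\eta_j+C^{j+1}L\delta^{\alpha/2}.$$
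Thus $\eta_m\le\exp(O(L)-\alpha L^2/2)\to0$.

By (6), $w^m(t_m)\ne0$. Hence $\sup T\ge(m-1)(\tau-2\varepsilon)$ with high probability, and Theorem 2 follows. ∎

## D Proof of Theorem 1

For $\sigma\le1$, the constants in the one-step estimates below do not depend on $\sigma$, unless marked by a subscript.

### D.1 Concentration and a Single Coordinate

Let $\mathcal G$ be the event that $A$ is regular, $\|w_0\|\le2\sigma\sqrt d$, and $\|F(g(0))\|\le C(\sigma^p+\sigma^q)\sqrt d$. The direction of $g(0)$ is uniform on the sphere, so Gaussian moment bounds give $\mathbb P(\mathcal G^c)=O(d^{-10})$.

Define $\nu(t)=\mathbb E\sqrt{V(t)/d}$. It is nonincreasing, and
$$\nu(t)\le\min\{\sigma,\ Ce^{-ct}+Cd^{-5}\}.\tag{9}$$

Two instances in $\mathcal G$ satisfy
$$A(\dot g-\dot g')=-(F(g)-F(g'))-(A-A')\dot g'.$$
Here $\|A-A'\|\le C\|X-X'\|_F$ and $\int_0^\infty\|\dot g'\|\le C\sqrt d$. By monotonicity, $\sqrt{V(t)}$ is $C$-Lipschitz on $\mathcal G$ as a function of $(\sqrt nX,w_0/\sigma)$. Applying (G2) to a Lipschitz extension gives, for each $t$,
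$$\mathbb P\big(|\sqrt{V(t)/d}-\nu(t)|>d^{-1/3}\big)=O(d^{-10}).\tag{10}$$
Exchangeability of the coordinates then gives
$$\mathbb E[w_d(t)^21_{\mathcal G}]\le C(\nu(t)+d^{-1/3})^2.\tag{11}$$

Take $S=\{d\}$, and let $u$ be the trajectory for $A_{II}$ starting at $w_I(0)$. The relaxed path is $\hat w=(u,z)$, where
$$z(t)=\langle\xi,u(t)\rangle/\sqrt{nH_{dd}}.$$
By Lemma 1, $\xi$ is standard Gaussian, and $\xi$, $w_d(0)$ and $\mathcal F=(A_{II},w_I(0),H_{dd})$ are independent. We condition only on values of $\mathcal F$ for which $H_{dd}\in[1/2,2]$ and $u$ satisfies the analogue of $\mathcal G$. This discards probability $O(d^{-10})$.

Put $\Omega_s(z)=\int_s^\infty|\dot z|+(\int_s^\infty|\dot z|^r)^{1/r}$, which bounds $\sup_{t\ge s}|z(t)|$. By Lemma 2(i) and Minkowski's inequality, its conditional $L^k$ norm is at most $C\sqrt k\,\|\dot u(s)\|/\sqrt d$ for $k\ge2$. Hence
$$\mathbb P\big(\Omega_s(z)>x\|\dot u(s)\|/\sqrt d\ \big|\ \mathcal F\big)\le2e^{-cx^2}.\tag{12}$$

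In particular, $D=1+|w_d(0)|+\Omega_0(z)$ is conditionally subgaussian. On $\mathcal G$, Lemma 3(i) gives $\sup\|w-\hat w\|\le CD$. It also gives $Q^+\le CD^2$ on every interval of length at most $\tau+1$.

Let $Z_i=\sup_tw_i^2+\int_0^\infty g_iF(g_i)$. On $\mathcal G$ we have $Z_d\le C\min(D^2,d)$, so for every $i$,
$$\mathbb E[Z_i1_{Z_i>x}1_{\mathcal G}]\le Ce^{-cx}+Cd^{-9}.\tag{13}$$
By Lemma 1, the same argument proves (13) for the coordinates of $u$.

Finally, fix $\kappa>0$ and a large $x_0$. The recursion $x_{j+1}=\exp(x_j^\kappa)$ first exceeds $x$ after $\log^*x+O(1)$ steps. Indeed, $y_j=\kappa x_j^\kappa/2$ satisfies $y_{j+1}\ge e^{y_j}$, while $y_j=2\kappa x_j^\kappa$ satisfies the reverse inequality.

### D.2 The Upper Bound

Fix $\beta=\alpha/4$ and a small $\nu_0>0$. Suppose $\nu(t)\le\nu$, where $d^{-1/10}\le\nu\le\nu_0$, and put $t'=t+\sqrt\nu$.

By (10) and the tail bound on $D$, outside probability $O(d^{-10})$ both $\|w\|$ and $\|\hat w\|$ are at most $C\nu\sqrt d$ from time $t$ on. Lemma 2(i) then gives $\|\dot u(t')\|\le C\sqrt{\nu d}$.

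By (12), outside probability $Ce^{-c\nu^{-2\beta}}+Cd^{-10}$ we also have $D\le\nu^{-\beta}$ and $\Omega_{t'}(z)\le\nu^{1/4}$. Lemma 3(ii) and (S1) give
$$|w_d(s)|\le\nu^{1/4}+C\nu^{\alpha-\beta}\le\theta:=\nu^\beta\qquad(t'+\tau\le s\le t'+\tau+1).$$
Using (13) with $x=\nu^{-2\beta}$, we obtain on this interval
$$\mathbb E[W_\theta(s)1_{\mathcal G}]/d\le Ce^{-\nu^{-\beta}}+Cd^{-9}.$$
Integrate Lemma 2(iii) over a time $\theta^{(1-p)/2}$ and take expectations. With $\kappa=\beta(1-p)/4$, this yields
$$\nu(t+\tau+\nu^\kappa)\le\max\{\exp(-\nu^{-\kappa}),\ d^{-1/10}\}.$$

By (9), the level $\nu_0$ is reached in bounded time. Iterating from there reaches $d^{-1/10}$ in at most $\log^*d+O(1)$ steps, and the extra times $\nu^\kappa$ have a bounded sum. By (10), $V\le d^{9/10}$ at that time with high probability. Corollary 1 proves part (i).

### D.3 The Lower Bound

Let $\beta>0$ now be a sufficiently small constant. Call $t$ *slow* if $t\ge\nu(t)^\beta$ and $\nu(t-\nu(t)^\beta)\le2\nu(t)$.

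**Lemma 4** (One more generation). *If $t$ is slow and $\nu=\nu(t)\in[1/\log\log d,\nu_0]$, with $\nu_0$ sufficiently small, then*
$$\nu(t+\tau-\nu^\beta)\ge\exp(-\nu^{-3}).$$

*Proof.* Set $\varepsilon=\nu^\beta$, $\theta=\varepsilon^{2/(1-p)}$ and $\Lambda=9\phi(\theta)/\theta$. The bounds on $\phi$ allow us to choose $\beta$ so that $\Lambda$, $1/\theta$ and $1/\phi(\tau-\theta)$ are at most $\nu^{-\alpha/20}$. By (9), $t\le C\log(1/\nu)$.

**Finding moving coordinates.** In this step, $V$, $W_\theta$ and $Z_i$ refer to $u$. By (10), (13) and the tail bound on $D$, there is an $\mathcal F$-measurable event of probability at least $1/2$ on which
$$c\nu^2d\le V(t)\le V(t-\varepsilon)\le C\nu^2d,\qquad\sum_iZ_i1_{Z_i>1/\varepsilon}\le\nu^3d.$$
Condition on such a value of $\mathcal F$.

Lemma 2(i) gives $\|\dot u(t)\|\le C\nu\sqrt d/\varepsilon$, so $-\dot V(t)\le CV(t)/\varepsilon$. Since $\theta^{p-1}=\varepsilon^{-2}$, Lemma 2(iii) forces $W_\theta(t)\ge c\nu^2d$. Therefore
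$$U=\{i:|u_i(t)|>\theta,\ Z_i\le1/\varepsilon\}\quad\text{satisfies}\quad c\varepsilon\nu^2d\le|U|\le\nu d.$$

Define $f(s)=|U|^{-1}\sum_{i\in U}\operatorname{sign}(u_i(t))u_i(s)$. Apply Lemma 3(ii) to $u$ on $[t,t+\tau]$, with the zero path, $S=U$ and $\delta=\nu$. Since $Q^+\le C|U|/\varepsilon$, the coordinates in $U$ differ on average by at most $\nu^{\alpha/3}$ from their responses to zero.

Those responses do not change sign, and they stay at least $\theta/2$ in magnitude for time $\theta$. Thus
$$f\ge\theta/3\ \text{ on }[t,t+\theta],\qquad f\ge-\nu^{\alpha/3}\ \text{ on }[t,t+\tau].\tag{14}$$
The bound on $Z_i$, (3) and Jensen's inequality also control the past:
$$f(0)^2+\int_0^{t+\tau}|\dot f|^r\le C/\varepsilon.\tag{15}$$

**Exciting coordinate $d$.** Decompose $\xi$ along the sign vector defining $f$. This writes $z=\lambda f+z^\perp$, where $\lambda$ is a centered Gaussian independent of $z^\perp$. Its variance is $|U|/(nH_{dd})\in[c\varepsilon\nu^2,C]$. Hence
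$$\mathbb P(\Lambda\le\lambda\le2\Lambda\mid\mathcal F)\ge\exp(-\nu^{-3}).$$
Projection decreases variances, so (12) also holds for $z^\perp$. Independently of $\lambda$, with conditional probability at least $1/2$,
$$|w_d(0)|+\Omega_0(z^\perp)\le C,\qquad\Omega_t(z^\perp)\le C\nu/\varepsilon.$$

Suppose these events and $\mathcal G$ hold. By (14), $z\ge2\phi(\theta)$ on $[t,t+\theta]$ and $z\ge-\nu^{\alpha/4}$ on $[t,t+\tau]$. Let $y$ be the response to $z$ with $y(t)=w_d(t)$. By (S1), $y(t+\theta)\ge\phi(\theta)$. By (S2),
$$y(t+\tau-\theta)\ge\phi(\tau-\theta)-\nu^{\alpha/4}.$$

By (15) and Lemma 3(i), $\|w-\hat w\|^2\le C\Lambda^2/\varepsilon$ up to time $t+\tau$. Hence $Q^+\le C\Lambda^2/\varepsilon$ on $[t,t+\tau]$. Lemma 3(ii) with $\delta=\nu$ gives $|w_d-y|\le\nu^{\alpha/4}$ there. Consequently
$$w_d(t+\tau-\theta)\ge\nu^{\alpha/20}-2\nu^{\alpha/4}\ge\nu$$
on a subset of $\mathcal G$ of probability at least $\frac14\exp(-\nu^{-3})-O(d^{-10})$.

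Since $\exp(-\nu^{-3})\ge d^{-o(1)}$ and $\theta\le\nu^\beta$, (11) proves the lemma. ∎

**Starting the cascade.** With probability at least $c_\sigma>0$, the event $\mathcal G$ holds, $w_d(0)\in[\phi(\tau/4),\phi(\tau/4)+1]$, and $\Omega_0(z)\le C\sigma^p$. Apply (S2) and Lemma 3(ii) with $\delta=C\sigma^2$. For small $\sigma$,
$$w_d(\tau/2)\ge\phi(3\tau/4)-C\sigma^p-C\sigma^\alpha\ge c.$$
By (11), $\nu(\tau/2)\ge c'_\sigma>0$.

**Iterating.** Given $s\ge\tau/2$ with $\nu(s)>0$, repeatedly replace $s$ by $s-\nu(s)^\beta$ until it is slow. Each replacement more than doubles $\nu$, which is at most $\sigma$. For small $\sigma$, all these times exceed $\tau/4$, and the process ends at a slow time $t\ge s-C\nu(t)^\beta$.

Obtain $t_0$ in this way from $\tau/2$. While $\nu(t_j)\ge1/\log\log d$, obtain $t_{j+1}$ from $t_j+\tau-\nu(t_j)^\beta$. For small $\sigma$ we have $t_{j+1}\ge t_j+\tau/2$. Monotonicity of $\nu$ and Lemma 4 then give
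$$t_{j+1}\ge t_j+\tau-C\nu(t_j)^\beta,\qquad\nu(t_{j+1})\ge\exp(-\nu(t_j)^{-3}).$$

By (9), the procedure terminates and the losses $\nu(t_j)^\beta$ have a bounded sum. By the recursion estimate in D.1, the last index $j$ with $\nu(t_j)\ge1/\log\log d$ is at least $\log^*d-C_\sigma$. Thus $t_j\ge\tau\log^*d-C_\sigma$.

This time is deterministic, so (10) gives $V(t_j)>0$ with high probability. This proves part (ii). ∎
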